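\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent\textbf{Proof:}\ }{\hfill$\square$\par}
\newcommand{\Pa}{\operatorname{Pa}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\pool}{\mathsf P}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle_\pi}

\title{Monotone Aggregation with Exactly Optimal Bias for Hierarchical Authorization from Incomplete Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A personal AI agent that predicts which permissions its user would grant must learn from decisions that are hierarchical and mostly unrecorded. Cui, Ding and Bi bound the $L^2$ error of such predictions. In their bound, the approximation error of the model is divided by the smallest observation probability, and a selection bias is added. Neither contribution shrinks with more data. We determine exactly how much of this bias is unavoidable. We propose Monotone Aggregation by Sequential Tests (MAST), which respects the hierarchy by construction and uses no model of the observation mechanism. Its error is at most a quantity that we call the pooling bias, plus a remainder of order $\{(\log N+\log^2n)/(n\pi_{\min})\}^{1/2}$, where $N$ is a covering number. The pooling bias is a functional of the joint law of the approximation error, the selection effect and the observation probability. It never exceeds the earlier bias and can be smaller by an arbitrary factor. For every such law, after dividing the errors by at most six, we prove a matching minimax lower bound with constant one. In particular, a single estimator attains the optimal approximation factor for $L^q$ misspecification for all $q\ge2$ at once. The same estimator satisfies a fast-rate cross-entropy bound without a floor on the predicted probabilities.
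\end{abstract}

\section{Introduction}
\label{sec:intro}

The permissions requested by an AI agent depend on one another: an action can be authorized only if its prerequisites are. \citet{cui2026} model these dependencies by a directed acyclic graph (DAG). They predict a user's decisions with a parent-gated Transformer, PATH, trained by minimizing binary cross-entropy (BCE) on the recorded decisions. Their Theorem~1 states that, with probability at least $1-\delta$,
\begin{equation}
\begin{aligned}
R_O(\widehat p_{\rm PATH})-R_O(\nu)&\le A_{O,\F}+T_{n,\delta}+\xi,\\
d_2(\widehat p_{\rm PATH},\eta)&\le\sqrt{\frac{A_{O,\F}+T_{n,\delta}+\xi}{2\pi_{\min}}}+d_2(\nu,\eta).
\end{aligned}
\label{eq:source}
\end{equation}
Here $\eta$ is the true authorization probability, $\nu$ is that probability among recorded decisions, and $\pi_{\min}$ is the smallest observation probability. The terms $A_{O,\F}$, $T_{n,\delta}$ and $\xi$ are the approximation, estimation and optimization errors. Under an entropy condition and a floor on the predictions, they obtain $T_{n,\delta}=O(\sqrt{\log n/n})$.

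For large samples, the second bound is dominated by the bias $\{A_{O,\F}/(2\pi_{\min})\}^{1/2}+d_2(\nu,\eta)$, which can be large. When skipping a question hides all of its descendants, $\pi_{\min}$ may decay geometrically with depth. Moreover, a larger network need not remove $A_{O,\F}$. The product gate forces $p_3\le p_1p_2$ at a node with two parents, so it cannot approximate three decisions that all equal one fair coin.

In this paper, \emph{we identify the smallest bias that can be guaranteed when the observation mechanism is unknown, and construct a hierarchy-consistent estimator that attains it.}

Earlier work bears on this question from two directions. The first concerns fast rates for the logarithmic loss. \citet{hoeven2023} show that averaging smoothed sequential predictors gives high-probability oracle inequalities with leading constant one and a remainder of order $1/n$ up to logarithms; see \citet{compton2026} for later developments. Such results reduce $T_{n,\delta}$, but they leave the bias in \eqref{eq:source} as it is.

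The second direction is covariate shift, since recorded and unrecorded decisions have different feature distributions. Importance weighting \citep{shimodaira2000}, multicalibration \citep{hebert2018,kim2022} and loss tilting \citep{yamamoto2026} correct the shift by using known weights or an auxiliary function class. \citet{robins1997} and \citet{bendavid2012} show that uniform correction is impossible without some such information. The closest work is that of \citet{amortila2024}. They show that empirical risk minimization amplifies misspecification by the density ratio, and they avoid this when a finite class contains a predictor within $\varepsilon_\infty$ of the truth everywhere. For one node and $\nu=\eta$, their bound on the squared error reads $17\varepsilon_\infty^2+O\{\log(|\F|/\delta)/(n\pi_{\min})\}$. The factor $17$ can be reduced to $10$ at a slower rate.

Three questions remain. First, these bounds summarize the approximation error by a mean or by a maximum, and they do not identify the best guarantee for a general error distribution. Second, selection bias is either excluded or added through the triangle inequality, so its interaction with misspecification is unknown. Third, an estimator designed to reduce the bias should still respect the hierarchy and keep the BCE guarantee.

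We answer these questions with Monotone Aggregation by Sequential Tests (MAST). Suppose that a candidate $f$ is corrected by dividing the population into groups and adding to $f$ the mean recorded residual in each group. The \emph{pooling bias} $B(f)$ is the error of the corrected predictor under the least favorable grouping. We prove that MAST has error at most $\inf_{f\in\F}B(f)$ plus a remainder of nearly parametric order, and that no smaller functional of the error distribution can replace $B$. The main step is geometric. A predictor whose residuals pass all \emph{monotone} tests of its deviation from $f$ is close to a convex combination of groupwise corrections of $f$. Monotone tests are few enough to be enforced at a fast rate, and they also preserve the hierarchy.

Section~\ref{sec:method} describes the problem and the estimator. Section~\ref{sec:theory} gives the upper and lower bounds, Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Supplementary Material.

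\section{Proposed Problem and Method}
\label{sec:method}

\subsection{Problem Setup}

Let $G=(V,E)$ be a finite DAG with a nonempty set $J$ of nonroot nodes, and let $\Pa(j)$ be the set of parents of $j$. A user is a triple $Z=(X,Y,O)$, with features $X\in\mathcal X$, decisions $Y\in\{0,1\}^V$ and observation indicators $O\in\{0,1\}^V$. For each of $n$ users we see $X$, $O$ and those $Y_j$ for which $O_j=1$.

A \emph{predictor} is a measurable map $f:\mathcal X\to[0,1]^V$ that equals one at the roots. We also write $f(w)=f_j(x)$ for $w=(x,j)\in\mathcal X\times J$. It is \emph{hierarchy-consistent} if $f_j\le f_k$ whenever $k\in\Pa(j)$. Throughout, $\F$ is a class of hierarchy-consistent predictors. Every PATH class qualifies, because its members have the form $p_j=q_j\prod_{k\in\Pa(j)}p_k$ with gates $q_j\in(0,1)$.

Fix $u>0$ and a set $\F_0\subseteq\F$ of size $N$ such that each member of $\F$ is within $u$ of a member of $\F_0$ in the uniform norm. For a finite class, one can take $\F_0=\F$ and $u=1/n$.

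\subsection{The Proposed Method}

Let $k_n=\lceil\frac12\log_2n\rceil$, and define a grid and a set of levels by
\[
\Gamma=\{i/n:i=-n,\ldots,n\},\qquad
\mathcal Q=\{0\}\cup\{\pm2^{-i}:i=0,\ldots,k_n-1\}.
\]
Let $\Lambda$ be the set of nondecreasing maps $\Gamma\to\mathcal Q$, extended to $[-1,1]$ by linear interpolation. A \emph{test} compares a forecast $p\in(0,1)$ with a candidate value $z\in[0,1]$. We use one test for each $\phi\in\Lambda$ and one additional test, indexed by $*$, for the BCE loss:
\[
\psi_\phi(p,z)=\frac{\phi(p-z)}2,\qquad
\psi_*(p,z)=\frac12\left(\frac{1-\tilde z}{1-p}-\frac{\tilde z}{p}\right),
\qquad \tilde z=\frac{z+u}{1+2u}.
\]
For $f\in\F_0$, the initial weights are $\omega_0(f,\phi)=1/(2N|\Lambda|)$ for $\phi\in\Lambda$ and $\omega_0(f,*)=1/(2N)$. At step $t=1,\ldots,n$, define $p_t(w)$ as the solution $p\in(0,1)$ of
\begin{equation}
\sum_{f\in\F_0}\ \sum_{\phi\in\Lambda\cup\{*\}}\omega_{t-1}(f,\phi)\,\psi_\phi\bigl(p,f(w)\bigr)=0.
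\label{eq:root}
\end{equation}
Then use the $t$-th user to set $\omega_t(f,\phi)=\omega_{t-1}(f,\phi)\{1+g_t(f,\phi)\}$, where
\[
g_t(f,\phi)=\frac1{|J|}\sum_{j\in J}O_{tj}\,
\psi_\phi\bigl(p_t(X_t,j),f(X_t,j)\bigr)\,\{p_t(X_t,j)-Y_{tj}\}.
\]
The MAST estimator equals one at the roots, and elsewhere it is
\[
\widehat p=\frac{1+\sum_{t=1}^np_t}{n+2}.
\]

Each test is nondecreasing in $p$ and nonincreasing in $z$. Lower candidate values at a child therefore give a lower solution of \eqref{eq:root}, which is why no post-processing is needed. The estimator does not use $\pi_{\min}$, the confidence level or the size of the misspecification.

Choosing a forecast that neutralizes a mixture of tests is the idea of defensive forecasting \citep{vovk2005,chernov2010}. The multiplicative update is that of Prod and Soft-Bayes \citep{cesa2007,orseau2017}. Threshold and interval tests have also been used as inexpensive substitutes for full calibration \citep{okoroafor2025,rossellini2025}. Our contribution is to apply monotone tests to the deviations $p-f$ and to show that they yield the exact optimal bias.

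\section{Theoretical Analysis}
\label{sec:theory}

We first define the pooling bias. We then state the upper bound, compare it with \eqref{eq:source}, and show that it cannot be improved.

\subsection{Setup and Assumptions}

For $j\in J$, put
\begin{align*}
\eta_j(x)&=\PP(Y_j=1\mid X=x), & \nu_j(x)&=\PP(Y_j=1\mid X=x,O_j=1),\\
\pi_j(x)&=\PP(O_j=1\mid X=x).
\end{align*}
We work under the assumption used for \eqref{eq:source}.

\begin{assumption}\label{ass}
\textup{(i)} The users $Z_1,\ldots,Z_n$ are independent copies of $Z$. \textup{(ii)} Almost surely, roots are authorized and $Y_j\le Y_k$ for $k\in\Pa(j)$. \textup{(iii)} Almost surely, $\pi_j(X)\ge\pi_{\min}>0$ for all $j\in J$.
\end{assumption}

Decisions and observation indicators may be arbitrarily dependent within a user. In particular, we do not assume $\nu=\eta$.

Let $W=(X,I)$, where $I$ is uniform on $J$ and independent of $Z$. We identify a function on $\mathcal X\times J$ with its value at $W$. For random variables defined jointly with $W$, we write $\|\cdot\|_q$ for the $L^q$ norm and set
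\[
\ip{U}{U'}=\E[\pi UU'],\qquad \|U\|_\pi^2=\ip UU.
\]
These expectations hold the training sample fixed. With $\ell(p,y)=-y\log p-(1-y)\log(1-p)$, define
\begin{gather*}
d_2(p,p')=\|p-p'\|_2,\qquad R_O(p)=\E\bigl[O_I\,\ell(p(W),Y_I)\bigr],\\
A_{O,\F}=\inf_{f\in\F}R_O(f)-R_O(\nu).
\end{gather*}
\citet{cui2026} divide sums over $J$ by $|V|$ instead of $|J|$. That multiplies all risks and squared distances by $|J|/|V|\le1$, so our upper bounds carry over to their normalization.

\begin{definition}
A \emph{grouping} is a finite-valued random variable $S$ defined jointly with $W$, possibly using additional randomness. Let
\[
\pool_SU=\frac{\E[\pi U\mid S]}{\E[\pi\mid S]}.
\]
For a predictor $f$, let $a=\nu-f$ be its approximation error and $b=\eta-\nu$ the selection effect. The \emph{profile} of $f$ is the joint law of $(a,b,\pi)$. The \emph{pooling bias} of $f$ is
\[
B(f)=\sup_S\|f+\pool_Sa-\eta\|_2=\sup_S\|a+b-\pool_Sa\|_2.
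\]
\end{definition}

The operator $\pool_S$ is the orthogonal projection onto functions of $S$ for $\ip\cdot\cdot$, and $\pool_Sa$ is the mean recorded residual in a group. Since groupings may be randomized, $B(f)$ depends only on the profile $\Xi$ of $f$, and we also denote it by $B(\Xi)$. It is positively homogeneous in $(a,b)$. It is also invariant under the \emph{reflection} $(a,b,\pi)\mapsto(-a,-b,\pi)$.

\subsection{Theoretical Results}

For $0<\delta<1$, let
\[
L_{n,\delta}=\log(N/\delta)+4\log^2n,\qquad
\rho_{n,\delta}=2u+\frac{2+2\log(2N)+4\log n\,\log(2/\delta)}n.
\]

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold and let $n\ge8$. The estimator $\widehat p$ is well defined and hierarchy-consistent for every sample. With probability at least $1-\delta$, it satisfies both
\begin{align}
R_O(\widehat p)-R_O(\nu)&\le A_{O,\F}+\rho_{n,\delta},\label{eq:risk}\\
d_2(\widehat p,\eta)&\le\inf_{f\in\F}B(f)+2u+5\sqrt{\frac{L_{n,\delta}}{n\pi_{\min}}}.\label{eq:main}
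\end{align}
\end{theorem}

Inequality \eqref{eq:main} is our main result. A bound of the order of \eqref{eq:risk}, taken alone, is available from the method of \citet{hoeven2023}. We include it to show that the estimator with optimal bias also retains a fast BCE guarantee. The next corollary makes the comparison with \eqref{eq:source} precise.

\begin{corollary}\label{cor:compare}
Under the conditions of Theorem~\ref{thm:upper}, every predictor $f$ satisfies
\begin{equation}
d_2(\nu,\eta)\le B(f)\le\sqrt{\frac{R_O(f)-R_O(\nu)}{2\pi_{\min}}}+d_2(\nu,\eta).
\label{eq:compare}
\end{equation}
On the event of Theorem~\ref{thm:upper}, both inequalities in \eqref{eq:source} hold for $\widehat p$, with $T_{n,\delta}+\xi$ replaced by $\rho_{n,\delta}$.

Suppose further that $\F$ is a PATH class whose gates have uniform metric entropy at most $c\log(M/r)$ at each radius $0<r\le1$. Suppose that the map from gates to predictors is $K_G$-Lipschitz in the uniform norm, with $K_G\ge1$. Then one can take $u=1/n$ and $\log N\le c\log(MK_Gn)$.
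\end{corollary}

The last conditions are those of Corollary~1 of \citet{cui2026}, without its requirement that predictions lie in $[\varepsilon,1-\varepsilon]$. For $\delta=n^{-2}$, the estimation term in the risk falls from order $\sqrt{\log n/n}$ to $\log^2n/n$. When $\eta=\nu\in\F$, the bound on $d_2$ falls from order $(\log n/n)^{1/4}$ to $\log n/\sqrt n$.

We turn to optimality. Every profile satisfies $|a|\le1$ and $|b|\le1-\pi$. Call a law of $(a,b,\pi)$ \emph{admissible} if, almost surely,
\[
\pi_{\min}\le\pi\le1,\qquad |a|\le\tfrac16,\qquad |b|\le\tfrac16(1-\pi).
\]
Thus every profile becomes admissible when $a$ and $b$ are divided by six. The restriction serves only to keep probabilities inside $[0,1]$.

\begin{theorem}\label{thm:lower}
Fix the graph $G$ and $0<\pi_{\min}\le1$. All distributions below satisfy Assumption~\ref{ass}.
\begin{enumerate}
\item[\textup{(i)}] There is a class $\{f_+,f_-\}$ of two hierarchy-consistent predictors with the following property. For every admissible $\Xi$, every $\epsilon>0$, every $n$ and every estimator $\check p$, there is a distribution under which one of $f_\pm$ has profile $\Xi$ or its reflection, and
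\[
\PP\{d_2(\check p,\eta)\ge B(\Xi)-\epsilon\}\ge1/3.
\]
This holds even if $\check p$ is given $\Xi$ and the law of $X$.
\item[\textup{(ii)}] For each integer $1\le k\le n\pi_{\min}$, there is a class $\F$ of $2^k$ hierarchy-consistent predictors with the following property. For every estimator $\check p$, there is a distribution with $\eta=\nu\in\F$ under which
\[
\PP\left\{d_2(\check p,\eta)\ge\frac1{24}\sqrt{\frac k{n\pi_{\min}}}\right\}\ge1/4.
\]
\end{enumerate}
\end{theorem}

Part (i) shows that the pooling bias is optimal separately for each admissible profile. To see this, let $B'$ be any reflection-invariant functional of the profile. Suppose that some estimators satisfy $d_2(\check p,\eta)\le\min_\pm B'(f_\pm)+o(1)$ with probability greater than $2/3$, uniformly over distributions. Then part (i) forces $B'(\Xi)\ge B(\Xi)$ for every admissible $\Xi$. Since MAST is not told the profile, adaptation costs nothing in the bias. Part (ii) is a standard hypercube bound. It shows that the square-root term in \eqref{eq:main} has the optimal order when $\log^2n+\log(1/\delta)\lesssim\log N\lesssim n\pi_{\min}$.

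Optimal approximation factors now follow by maximizing $B$ over a norm ball. For $2\le q\le\infty$, define
\[
\kappa_q=\sup\frac{\|a-\E[\pi a]/\E[\pi]\|_2}{\|a\|_q},
\]
where the supremum is over all joint laws of a bounded nonzero $a$ and a variable $\pi\in[\pi_{\min},1]$.

\begin{corollary}\label{cor:lq}
On the event of Theorem~\ref{thm:upper}, simultaneously for all $2\le q\le\infty$,
\[
d_2(\widehat p,\eta)\le\kappa_q\inf_{f\in\F}\|\nu-f\|_q+d_2(\nu,\eta)+2u+5\sqrt{\frac{L_{n,\delta}}{n\pi_{\min}}}.
\]
The factors satisfy
\[
\kappa_2=\frac{1+\pi_{\min}}{2\sqrt{\pi_{\min}}},\qquad
\tfrac12\pi_{\min}^{-1/q}\le\kappa_q\le1+\pi_{\min}^{-1/q}.
\]
For $\delta<1/3$, no estimator satisfies such a bound with a factor smaller than $\kappa_q$ and a uniformly vanishing remainder, even if $|\F|=2$ and $\nu=\eta$.
\end{corollary}

The amplification $\pi_{\min}^{-1/2}$ in \eqref{eq:source} is therefore of the right order only if nothing beyond a second moment of the error is controlled. With a $q$-th moment, the right order is $\pi_{\min}^{-1/q}$. At the endpoint $q=\infty$, the squared factor is at most $4$, against $17$ or $10$ in \citet{amortila2024}, while our remainder has an additional $\log^2n$ beside $\log N$.

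Finally, the uniform lower bound on the observation probabilities can be dropped.

\begin{corollary}\label{cor:positivity}
Let $n\ge8$, and replace Assumption~\ref{ass}\textup{(iii)} by $\pi>0$ almost surely. With probability at least $1-\delta$, for all $0<\tau\le1$,
\[
d_2(\widehat p,\eta)\le\inf_{f\in\F}B(f)+2u+5\sqrt{\frac{L_{n,\delta}}{n\tau}}+\PP(\pi<\tau)^{1/2}.
\]
Consequently, for a fixed distribution and classes $\F_n$ with $u_n\to0$, $\log N_n=o(n)$ and $\inf_{f\in\F_n}B(f)\to0$, we have $d_2(\widehat p,\eta)\to0$ in probability.
\end{corollary}

\section{Examples}
\label{sec:examples}

\subsection{Example 1: A Rarely Observed Group}

This example adapts a construction of \citet{amortila2024}. It shows that empirical BCE minimization does not satisfy \eqref{eq:main}, so a change of estimator is necessary.

Take one nonroot node, $X$ uniform on $\{1,2\}$, $\pi(1)=1$, $\pi(2)=\pi_{\min}$ and $\eta=\nu=1/2$. Put $\gamma=\sqrt{\pi_{\min}}/3$. Let $\F$ consist of $f_1=(1/2+\gamma,\,1/2)$ and $f_2=(1/2,\,3/4)$, listed by their values at $x=1,2$. Then
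\[
R_O(f_2)-R_O(\nu)=\frac{\pi_{\min}}4\log\frac43<\frac{\pi_{\min}}9=\gamma^2\le R_O(f_1)-R_O(\nu).
\]
By the law of large numbers, the empirical minimizer is eventually $f_2$. Its error is $1/(4\sqrt2)$, whatever the value of $\pi_{\min}$. For $f_1$, both $a$ and $\pool_Sa$ lie in $[-\gamma,0]$, so $B(f_1)\le\gamma$. The limiting error of MAST is thus at most $\sqrt{\pi_{\min}}/3$, which is smaller by an arbitrary factor as $\pi_{\min}\to0$.

\subsection{Example 2: A Uniform Selection Effect}

Suppose that $\pi$ and $b$ are constant. Then $\pool_Sa=\E[a\mid S]$ and $\|a+b-\pool_Sa\|_2^2=\E\Var(a\mid S)+b^2$. The trivial grouping is least favorable, so
\[
B(f)=\sqrt{\Var(a)+b^2}.
\]
The right side of \eqref{eq:compare} is at least $\|a\|_2+|b|$. Thus, even without any amplification, adding the two sources of bias overstates their joint effect.

\section{Discussion}
\label{sec:discussion}

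We have shown that the pooling bias is the exact price of misspecification and unknown missingness, and that one hierarchy-consistent estimator attains it for all admissible profiles. If no covering bound is available for a network class, one can fit PATH on half of the users and apply MAST on the other half to any finite list containing that fit. By \eqref{eq:source} and \eqref{eq:compare}, the resulting bias is, with probability at least $1-\delta$, at most the bound on $d_2$ in \eqref{eq:source} for the half sample.

The results have three limitations. The lower bound is a minimax statement, so a particular class or a smooth observation mechanism may allow a smaller error. We do not know whether the additive $\log^2n$ in \eqref{eq:main} is needed for very small classes. Finally, MAST maintains $Nn^{O(\log n)}$ weights, so our guarantee is statistical and we make no claim of computational efficiency.

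\newpage
\section*{Supplementary Material}
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\section{Proofs of Theorem~\ref{thm:upper} and Corollaries~\ref{cor:compare}, \ref{cor:lq}, \ref{cor:positivity}}

\subsection{Two Geometric Lemmas}

In both lemmas, $a$ is a bounded random variable and $\pi>0$ almost surely. Call a finite-valued random variable $U$ \emph{conservative} if
\begin{equation}
\ip{\lambda(U)}{U-a}\le0\qquad\text{for every nondecreasing }\lambda.
\label{eq:cons}
\end{equation}
The first lemma moves any finite-valued variable to a conservative one. It uses the Lipschitz isotonic projection, which appears in \citet{kakade2011}.

\begin{lemma}\label{lem:project}
Let $H$ be finite-valued, with $|H-a|\le2$. There is a nondecreasing function $v$ on the support of $H$, with $|v|\le2$, such that $H-v(H)$ is conservative and
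\[
\|v(H)\|_\pi^2\le\ip{v(H)}{H-a}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the set of functions $v$ on the support of $H$ for which both $v(h)$ and $h-v(h)$ are nondecreasing. This is a closed convex set in a finite-dimensional space on which $v\mapsto\|v(H)\|_\pi$ is a Euclidean norm. Hence $\|H-a-v(H)\|_\pi$ has a unique minimizer $v$ in $\mathcal M$. Clipping to $[-2,2]$ preserves $\mathcal M$ and does not increase the objective, so $|v|\le2$. With $U=H-v(H)$, the first-order condition is
\[
\ip{v'(H)-v(H)}{U-a}\le0\qquad\text{for all }v'\in\mathcal M.
\]
Taking $v'=0$ gives the stated inequality.

For nondecreasing $\lambda$ and $\epsilon>0$, take $v'(h)=v(h)+\epsilon\lambda(h-v(h))$, which is nondecreasing. For small $\epsilon$, the map $y\mapsto y-\epsilon\lambda(y)$ is increasing on the finite support of $U$. Then $h-v'(h)$ is also nondecreasing, so $v'\in\mathcal M$. The first-order condition gives \eqref{eq:cons}.
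\end{proof}

\medskip
The second lemma describes conservative variables. It is related to the description of extreme points under majorization by pooling \citep{kleiner2021}, but here $a$ need not be ordered in the same way as $U$.

\begin{lemma}\label{lem:pool}
Every conservative $U$ is a finite convex combination of variables $\pool_Sa$, where each $S$ is a grouping.
\end{lemma}

\begin{proof}
We use induction on the size of the support $y_1<\dots<y_l$ of $U$. Write $U-\pool_Ua=d(U)$. Since $\pool_U$ is an orthogonal projection, every function $\lambda$ satisfies
\begin{equation}
\ip{\lambda(U)}{U-a}=\ip{\lambda(U)}{d(U)}.
\label{eq:proj}
\end{equation}
If $d$ is nondecreasing, then $\lambda=d$ in \eqref{eq:cons} gives $d=0$, so $U=\pool_Ua$. This includes the case $l=1$.

Otherwise, let $s$ be the largest number for which $y_i+s\,d(y_i)$ is nondecreasing in $i$. Then $0<s<\infty$, and at least two adjacent terms of this sequence coincide. Hence $U'=U+s\,d(U)$ is a nondecreasing function of $U$ with at most $l-1$ values. For nondecreasing $\lambda$, the variable $\lambda(U')$ is a nondecreasing function of $U$. By \eqref{eq:proj} and \eqref{eq:cons},
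\[
\ip{\lambda(U')}{U'-a}=(1+s)\ip{\lambda(U')}{U-a}\le0.
\]
So $U'$ is conservative, and the induction hypothesis applies to it. The identity $U=(U'+s\,\pool_Ua)/(1+s)$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Write $\E_{t-1}$ for expectation given the first $t-1$ users. For $p\in[0,1]$, put $[p]_1=p$ and $[p]_0=1-p$.

\paragraph{Step 1: the estimator is well defined and respects the hierarchy.}
For $y\in\{0,1\}$, direct calculation gives
\begin{equation}
\psi_*(p,z)(p-y)=\frac12\left(\frac{[\tilde z]_y}{[p]_y}-1\right).
\label{eq:star}
\end{equation}
Thus $g_t(f,*)\ge-1/2$. Also $|g_t(f,\phi)|\le1/2$ for $\phi\in\Lambda$, so all weights stay positive. Since $0<\tilde z<1$, the left side of \eqref{eq:root} is continuous and strictly increasing in $p$, with limits $-\infty$ and $+\infty$ at the endpoints. The root therefore exists and is unique. It is measurable, because $p_t(w)\le p$ exactly when the left side is nonnegative at $p$.

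If $k\in\Pa(j)$ is a nonroot node, then $f(x,j)\le f(x,k)$ for all $f\in\F_0$. The left side of \eqref{eq:root} at $(x,j)$ is then at least its value at $(x,k)$, so $p_t(x,j)\le p_t(x,k)$. It follows that $\widehat p$ is hierarchy-consistent.

By \eqref{eq:root}, $\sum_{f,\phi}\omega_{t-1}(f,\phi)g_t(f,\phi)=0$. The weights thus always sum to one, which gives
\begin{equation}
\prod_{t=1}^n\{1+g_t(f,\phi)\}\le\frac1{\omega_0(f,\phi)}.
\label{eq:wealth}
\end{equation}

\paragraph{Step 2: the tests in $\Lambda$ hold in the population.}
Fix $f\in\F_0$ and $\phi\in\Lambda$, and write $g_t=g_t(f,\phi)$. Conditioning on the features and applying Jensen's inequality to the average over nodes, we obtain
\[
\E_{t-1}g_t=\tfrac12\ip{\phi(p_t-f)}{p_t-\nu},\qquad
\E_{t-1}g_t^2\le\tfrac14\|\phi(p_t-f)\|_\pi^2.
\]
Let $c_t=\ip{\phi(p_t-f)}{p_t-\nu}-\|\phi(p_t-f)\|_\pi^2$, which depends only on the first $t-1$ users. Since $(1+g)^{-1}\le1-g+2g^2$ for $g\ge-1/2$, we have $\E_{t-1}(1+g_t)^{-1}\le e^{-c_t/2}$. Hence $\prod_te^{c_t/2}(1+g_t)^{-1}$ has expectation at most one.

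Apply Markov's inequality, a union bound over the $N|\Lambda|$ pairs, and \eqref{eq:wealth}. With probability at least $1-\delta/2$, all pairs satisfy
\begin{equation}
\sum_{t=1}^nc_t\le2L_0,\qquad L_0=2\log(2N|\Lambda|)+\log(1/\delta).
\label{eq:tests}
\end{equation}
A member of $\Lambda$ is determined by the sizes of $2k_n$ sublevel sets in $\Gamma$, so $|\Lambda|\le(2n+2)^{2k_n}$. For $n\ge8$, we have $2k_n\le2.5\log n$, $\log(2n+2)\le1.4\log n$ and $1+2\log2\le\log^2n$. Therefore
\begin{equation}
L_0+1\le2L_{n,\delta}.
\label{eq:count}
\end{equation}

\paragraph{Step 3: extend to all monotone tests.}
Fix a sample satisfying \eqref{eq:tests}. Fix $f\in\F_0$ and let $a=\nu-f$. Draw $t^*$ uniformly from $\{1,\ldots,n\}$, independently of $W$, and put $H_0=p_{t^*}(W)-f(W)$. Round $H_0$ at random to a neighboring point $H\in\Gamma$, so that $\E[H\mid W,t^*]=H_0$. Then $|H-H_0|\le1/n$ and $|H-a|\le1+1/n\le2$.

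Each $\phi\in\Lambda$ is linear between grid points, so $\E[\phi(H)\mid W,t^*]=\phi(H_0)$. By \eqref{eq:tests} and Jensen's inequality,
\begin{equation}
\ip{\phi(H)}{H-a}\le\ip{\phi(H_0)}{H_0-a}+\frac1n
\le\|\phi(H)\|_\pi^2+\frac{2L_0+1}n.
\label{eq:grid}
\end{equation}

For $\theta\in[0,1)$, define a nondecreasing map $Q_\theta:[-1,1]\to\mathcal Q$ as follows. If $y\in[e,e']$ for consecutive levels $e<e'$, set $Q_\theta(y)=e'$ when $y>e+\theta(e'-e)$, and $Q_\theta(y)=e$ otherwise. For uniform $\theta$, the variable $Q_\theta(y)$ has mean $y$ and variance $(y-e)(e'-y)$. If one of the two levels is zero, this variance is at most $4^{-k_n}\le1/n$. If $e'=2e>0$, it equals $\{y^2-(3y-4e)^2\}/8\le y^2/8$, and negative levels are symmetric. Thus
\[
\int_0^1Q_\theta(y)^2\,d\theta\le\tfrac98y^2+\tfrac1n.
\]
For any nondecreasing $v:\Gamma\to[-1,1]$, the map $Q_\theta\circ v$ belongs to $\Lambda$. Integrating \eqref{eq:grid} over $\theta$ and using \eqref{eq:count} gives
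\begin{equation}
\ip{v(H)}{H-a}\le\frac98\|v(H)\|_\pi^2+\frac{4L_{n,\delta}}n.
\label{eq:mono}
\end{equation}

\paragraph{Step 4: prove the $L^2$ bound.}
Take $v$ from Lemma~\ref{lem:project} and extend it to a nondecreasing map $\Gamma\to[-2,2]$. Applying \eqref{eq:mono} to $v/2$ gives
\[
\|v(H)\|_\pi^2\le\ip{v(H)}{H-a}\le\frac9{16}\|v(H)\|_\pi^2+\frac{8L_{n,\delta}}n.
\]
Hence $\|v(H)\|_\pi^2\le19L_{n,\delta}/n$. By Lemma~\ref{lem:pool}, $U=H-v(H)$ is a convex combination of variables $\pool_Sa$. The triangle inequality then gives $\|f+U-\eta\|_2\le B(f)$.

The average $\bar p=n^{-1}\sum_tp_t$ satisfies
\begin{equation}
\bar p-\eta=\E[(f+U-\eta)+v(H)\mid W],\qquad |\widehat p-\bar p|\le1/n.
\label{eq:decomp}
\end{equation}
By conditional Jensen's inequality and $\pi\ge\pi_{\min}$,
\[
d_2(\widehat p,\eta)\le B(f)+\sqrt{\frac{19L_{n,\delta}}{n\pi_{\min}}}+\frac1n
\le B(f)+5\sqrt{\frac{L_{n,\delta}}{n\pi_{\min}}}.
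\]
This holds for every $f\in\F_0$. Since $\pool_S$ does not increase the uniform norm, $|B(f)-B(f')|\le2\|f-f'\|_\infty$. Therefore $\min_{\F_0}B\le\inf_\F B+2u$, which proves \eqref{eq:main}.

\paragraph{Step 5: prove the BCE bound.}
Let $\alpha=1/(2\log n)$. We first show that, for all $r>0$,
\begin{equation}
\left(\frac{1+r}2\right)^{-\alpha}\le1-\frac\alpha2\log\min(r,n).
\label{eq:scalar}
\end{equation}
The left side decreases in $r$, so it suffices to take $r=e^{2s}$ with $s\le\frac12\log n$. If $s\le-1$, the left side is at most $2^\alpha\le1+\alpha\le1-\alpha s$. Otherwise $|s|\le\frac12\log n$, and
\[
\log\cosh s\ge\frac{s^2}{2+|s|}\ge\alpha s^2.
\]
The first inequality follows by comparing derivatives for $s\ge0$, where it reduces to $(2+s)^2\le2(e^{2s}+1)$. Since $(1+r)/2=e^s\cosh s$ and $|\alpha s|\le1/4$, the left side of \eqref{eq:scalar} is at most $e^{-\alpha s-\alpha^2s^2}\le1-\alpha s$. This proves \eqref{eq:scalar}.

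If $|z-z'|\le u$, then $[\tilde z]_y\ge[z']_y/(1+2u)$ for both values of $y$. Hence some nonrandom $f\in\F_0$ has $R_O(\tilde f)\le\inf_\F R_O+2u$. For this $f$, put
\[
r_{tj}=\frac{[\tilde f(X_t,j)]_{Y_{tj}}}{[p_t(X_t,j)]_{Y_{tj}}}\quad\text{if }O_{tj}=1,
\qquad r_{tj}=1\quad\text{if }O_{tj}=0.
\]
Let $D_t=\E_{t-1}[|J|^{-1}\sum_j\log\min(r_{tj},n)]$, which is bounded. By \eqref{eq:star}, $1+g_t(f,*)=|J|^{-1}\sum_j(1+r_{tj})/2$. Convexity of $x\mapsto x^{-\alpha}$ and \eqref{eq:scalar} give
\[
\E_{t-1}\{1+g_t(f,*)\}^{-\alpha}\le e^{-\alpha D_t/2}.
\]
As in Step 2, Markov's inequality and \eqref{eq:wealth} show that, with probability at least $1-\delta/2$,
\[
\sum_{t=1}^nD_t\le2\log(2N)+4\log n\,\log(2/\delta).
\]
The predictor $p_t'=(np_t+1)/(n+2)$ satisfies $[p_t']_y\ge\frac n{n+2}\max([p_t]_y,1/n)$. Therefore $R_O(p_t')-R_O(\tilde f)\le D_t+2/n$. Since $\widehat p=n^{-1}\sum_tp_t'$ and $R_O$ is convex, \eqref{eq:risk} follows. The events in Steps 2 and 5 hold together with probability at least $1-\delta$.
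\end{proof}

\subsection{Proof of Corollary~\ref{cor:compare}}

\begin{proof}
Grouping the values of $a$ into intervals of length $\epsilon$ gives $|a-\pool_Sa|\le\epsilon$. Letting $\epsilon\to0$ shows that $B(f)\ge\|b\|_2$.

For any predictor $p$, the difference $R_O(p)-R_O(\nu)$ is the mean of $\pi$ times the Kullback--Leibler divergence between the Bernoulli laws with means $\nu$ and $p$. Pinsker's inequality gives
\begin{equation}
2\|\nu-p\|_\pi^2\le R_O(p)-R_O(\nu).
\label{eq:pinsker}
\end{equation}
For every grouping, $\pi_{\min}\|a-\pool_Sa\|_2^2\le\|a-\pool_Sa\|_\pi^2\le\|a\|_\pi^2$. Together with \eqref{eq:pinsker} for $p=f$ and the triangle inequality, this proves \eqref{eq:compare}.

The first inequality in \eqref{eq:source}, with the stated replacement, is \eqref{eq:risk}. The second follows from it by \eqref{eq:pinsker} for $p=\widehat p$ and the triangle inequality. Finally, a cover of the gates at radius $1/(K_Gn)$ induces a cover of $\F$ at radius $1/n$.
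\end{proof}

\subsection{Proof of Corollary~\ref{cor:lq}}

\begin{proof}
For $q<\infty$, apply the definition of $\kappa_q$ conditionally on $S$, and then use concavity of $x\mapsto x^{2/q}$:
\[
\|a-\pool_Sa\|_2^2\le\kappa_q^2\,\E\bigl\{\E[|a|^q\mid S]^{2/q}\bigr\}\le\kappa_q^2\|a\|_q^2.
\]
For $q=\infty$, the same conclusion follows by bounding each conditional norm by $\|a\|_\infty$. Hence $B(f)\le\kappa_q\|a\|_q+\|b\|_2$, and \eqref{eq:main} gives the stated bound.

Jensen's inequality under the weights $\pi/\E\pi\le1/\pi_{\min}$ gives $|\E[\pi a]/\E\pi|\le\pi_{\min}^{-1/q}\|a\|_q$. Thus $\kappa_q\le1+\pi_{\min}^{-1/q}$. For $q=2$, the Cauchy--Schwarz inequality gives
\[
\left\|a-\frac{\E[\pi a]}{\E\pi}\right\|_2^2
=\Var(a)+\frac{\operatorname{Cov}(\pi,a)^2}{(\E\pi)^2}
\le\|a\|_2^2\,\frac{\E\pi^2}{(\E\pi)^2}.
\]
The last ratio is controlled by Kantorovich's inequality. Indeed, $(1-\pi)(\pi-\pi_{\min})\ge0$ implies
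\[
\E\pi^2\le(1+\pi_{\min})\E\pi-\pi_{\min}\le\frac{(1+\pi_{\min})^2}{4\pi_{\min}}(\E\pi)^2.
\]

For the lower bounds, take an event $F$ of probability $\pi_{\min}/(1+\pi_{\min})$. Let $\pi=1$ on $F$ and $\pi=\pi_{\min}$ elsewhere, so that $\E[\pi\mathbf 1_F]/\E\pi=1/2$. If $a$ equals $\mathbf 1_F$ plus a constant, the numerator in $\kappa_q$ is $1/2$. The choice $a=\mathbf 1_F$ has $\|a\|_q\le\pi_{\min}^{1/q}$. The choice $a=\mathbf 1_F-\PP(F)$ has $\|a\|_2=\sqrt{\pi_{\min}}/(1+\pi_{\min})$. These give the two lower bounds.

Finally, let $\kappa<\kappa_q$. Choose $(a,\pi)$ whose ratio in the definition of $\kappa_q$ exceeds $\kappa$, rescale so that $|a|\le1/6$, and set $b=0$. This profile $\Xi$ is admissible, and the trivial grouping shows that $B(\Xi)>\kappa\|a\|_q$. Theorem~\ref{thm:lower}(i), proved below, then rules out the factor $\kappa$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:positivity}}

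\begin{proof}
Up to and including \eqref{eq:decomp}, the proof of Theorem~\ref{thm:upper} uses only $\pi>0$. Multiply \eqref{eq:decomp} by $\mathbf 1\{\pi\ge\tau\}$, which is a function of $W$. Since $\|v(H)\mathbf 1\{\pi\ge\tau\}\|_2\le\tau^{-1/2}\|v(H)\|_\pi$, the rest of Step 4 applies on this set with $\tau$ in place of $\pi_{\min}$. On its complement, use $|\widehat p-\eta|\le1$. For consistency, take $\delta=1/n$, let $n\to\infty$, and then let $\tau\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

In both constructions, all nonroot nodes share one decision $Y$ and one indicator $O$, and each candidate takes the same value at all nonroot nodes. Labels and candidates then respect every hierarchy. For a graph of depth one, the candidates also have the parent-gated form.

\subsection{The Bias Term}

The argument hides the profile at a scale that the sample cannot resolve, in the spirit of \citet{robins1997}.

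\medskip
\begin{proof}
Let $\mathcal X=[-1/6,1/6]\times[0,1)$. For $x=(s,z)$ and $\sigma\in\{-1,1\}$, set $f_\sigma(x)=1/2-\sigma s$.

\paragraph{Step 1: choose a nearly least favorable grouping.}
Let $(a,b,\pi)\sim\Xi$. Choose $S$ so that $h=\pool_Sa$ satisfies
\[
\beta:=\|a+b-h\|_2\ge B(\Xi)-\epsilon/2.
\]
The variable $h$ is finite-valued and $|h|\le1/6$. Since $h$ is a function of $S$,
\begin{equation}
\E[\pi(a-h)\mid h]=0.
\label{eq:hidden}
\end{equation}
For each $s$ in the support of $h$, choose a Borel map $\zeta_s:[0,1)\to\mathbb R^3$ that sends the uniform law to the conditional law of $(a,b,\pi)$ given $h=s$. We may assume that all of its values satisfy the admissibility inequalities.

\paragraph{Step 2: construct the distributions.}
Let the first coordinate of $X$ have the law of $h$, and let the second be independent and uniform. For an integer $l>n^2$, divide $\mathcal X$ into $l$ strips according to the value of $\lfloor lz\rfloor$. Given shifts $\theta=(\theta_0,\ldots,\theta_{l-1})\in[0,1)^l$, define
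\[
(a_\theta,b_\theta,\pi_\theta)(s,z)=\zeta_s\bigl((lz+\theta_{\lfloor lz\rfloor})\bmod1\bigr).
\]
For every $\theta$, and conditionally on any one strip, $(a_\theta,b_\theta,\pi_\theta,s)$ has the law of $(a,b,\pi,h)$.

Define $P_{\sigma,\theta}$ by giving $O$ the conditional mean $\pi_\theta$ and setting
\[
\nu=\tfrac12+\sigma(a_\theta-s),\qquad
\PP(Y=1\mid X,O=0)=\nu+\frac{\sigma b_\theta}{1-\pi_\theta},
\]
with $0/0=0$. Admissibility gives $\nu\in[1/6,5/6]$ and places the second probability in $[0,1]$. Under $P_{\sigma,\theta}$,
\[
\nu-f_\sigma=\sigma a_\theta,\qquad \eta-\nu=\sigma b_\theta,\qquad
\eta=\tfrac12+\sigma\Delta_\theta,
\]
where $\Delta_\theta=a_\theta+b_\theta-s$. So $f_\sigma$ has profile $\Xi$ or its reflection.

\paragraph{Step 3: the sample does not reveal the sign.}
Draw $\sigma$ and the shifts independently and uniformly. With probability at least $1-n^2/l$, the $n$ feature vectors lie in distinct strips. Condition on such features, on $\sigma$, and on the shifts of the unvisited strips. The visited shifts are still independent and uniform, so the recorded responses of the users are independent. By \eqref{eq:hidden}, a user with first coordinate $s$ has
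\begin{align*}
\PP(O=1)&=\E[\pi\mid h=s],\\
\PP(O=1,Y=1)&=\E\bigl[\pi\{\tfrac12+\sigma(a-h)\}\mid h=s\bigr]=\tfrac12\E[\pi\mid h=s].
\end{align*}
These probabilities do not involve $\sigma$. Hence, on the event of distinct strips, $\sigma$ is uniform given the recorded data, the unvisited shifts and any randomness used by $\check p$.

\paragraph{Step 4: bound the error.}
Let $\mathcal X_0$ be the union of the unvisited strips. The conditioning at the end of Step 3 determines $\check p$ and the restriction of $\Delta_\theta$ to $\mathcal X_0$. Integrating over a fresh $W$, we have
\[
d_2(\check p,\eta)^2\ge\E\bigl[\mathbf 1_{\mathcal X_0}(\check p-\tfrac12-\sigma\Delta_\theta)^2\bigr].
\]
For at least one sign, the cross term is nonnegative. For that sign, the right side is at least $\E[\mathbf 1_{\mathcal X_0}\Delta_\theta^2]=(1-n/l)\beta^2$. Therefore, under the mixture,
\[
\PP\bigl\{d_2(\check p,\eta)\ge\beta\sqrt{1-n/l}\bigr\}\ge\tfrac12(1-n^2/l).
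\]
Some fixed $(\sigma,\theta)$ satisfies the same inequality, and a sufficiently large $l$ proves part (i). The law of $X$ does not depend on $(\sigma,\theta)$, so giving it and $\Xi$ to the estimator changes nothing.
\end{proof}

\subsection{The Estimation Term}

\begin{proof}
We use Assouad's method \citep[Chapter~2]{tsybakov2009}. Let $X$ be uniform on $\{1,\ldots,k\}$, and let $O$ be independent of $(X,Y)$ with mean $\pi_{\min}$. Put $\beta=\frac18\sqrt{k/(n\pi_{\min})}\le1/8$. The class consists of the functions $\eta_\sigma(x)=1/2+\beta\sigma_x$ for $\sigma\in\{-1,1\}^k$.

If two sign vectors differ in one coordinate, the Kullback--Leibler divergence between the laws of the recorded samples is
\[
\frac{n\pi_{\min}}k\,2\beta\log\frac{1+2\beta}{1-2\beta}
\le\frac{n\pi_{\min}}k\cdot\frac{32\beta^2}3=\frac16.
\]
By Pinsker's inequality, their total variation distance is less than $1/3$. Estimate $\sigma_x$ by the sign of $|J|^{-1}\sum_j\check p_j(x)-1/2$, breaking ties arbitrarily. For uniform $\sigma$, the fraction $D\in[0,1]$ of wrong signs then has mean at least $(1-1/3)/2=1/3$. Hence $\PP(D\ge1/9)\ge1/4$. Since $d_2(\check p,\eta_\sigma)^2\ge\beta^2D$, some $\sigma$ gives $d_2(\check p,\eta_\sigma)\ge\beta/3$ with probability at least $1/4$. This proves part (ii).
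\end{proof}

\end{document}
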